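# Relative Direction in Random Scenes: Metric Accuracy and Exact Polynomial-Time Realization for $\mathcal{OPRA}_m$, $m\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Oriented Point Algebra $\mathcal{OPRA}_m$ records only the sectors in which oriented points see each other, and its consistency problem is NP-hard. We study $n$ independent random oriented points in the unit disc, with a density bounded above and below, at any granularity $m\ge2$. With high probability, the relations between all pairs determine every position and orientation, up to a similarity, with error $n^{-1+o(1)}/m$. This rate is optimal up to the factor $n^{o(1)}$. A deterministic algorithm, polynomial in $n$ and $\log m$, finds with high probability an exact solution of this complete scenario from the relations alone. If only pairs within distance $r$ are observed, where $n^{-1/2+\gamma}\le r\le 2$ for a fixed $\gamma>0$, the error is $n^{o(1)}\min\{1,1/(mnr^3)\}$. In this model, that identifies the granularity at which local observations entail the directions of distant goals.

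**Keywords:** Qualitative Spatial Reasoning, Constraint-based Reasoning, Granularity, Average-case Complexity

## 1 Introduction

A common view of spatial knowledge is summed up in a slogan of Egenhofer and Mark [4]:

> Topology matters, metric refines.

On this view, a qualitative description supplies the structure of a scene and measurements supply its precision. We show that, for relative direction in random scenes, the qualitative description already contains the precision.

The calculus $\mathcal{OPRA}_m$ was introduced by Moratz [13]. Mossakowski and Moratz [14] gave a simple algorithm for its composition tables and discussed which granularities $m$ are adequate for navigation. Algebraic closure does not decide consistency [7]. The problem is NP-hard even for scenarios [18], and it is complete for the existential theory of the reals [10]. The StarVars calculus [11] responds by restricting orientations to a finite set and combining search with linear programming.

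These results concern the worst case. The networks that an agent collects come from an actual scene, and this raises three questions. How much do they say about the scene? Can they be solved efficiently? Which granularity turns local observations into survey knowledge?

We answer these questions for $n$ independent random oriented points in the unit disc, with a density bounded above and below, and for every $m\ge2$. Each statement holds with high probability.

- If all pairs are observed, *every* solution lies within $n^{-1+o(1)}/m$ of the true scene after a similarity (Theorem 6). This is far below the typical distance $n^{-1/2}$ between neighboring points, even when only four quadrants are distinguished.
- If all pairs are observed, a solution that satisfies every constraint exactly can be computed in time polynomial in $n$ and $\log m$ (Theorem 8).
- If only pairs within distance $r\in[n^{-1/2+\gamma},2]$ are observed, the remaining ambiguity is $\min\{1,1/(mnr^3)\}$ up to a factor $n^{o(1)}$ (Theorem 10). The case $r=2$ shows that the first rate is optimal up to such a factor.

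We know of no earlier results of these kinds for $\mathcal{OPRA}_m$. The closest work concerns distance comparisons. Uniqueness and convergence rates for ordinal embedding are studied in [9, 1, 5], with nearly optimal rates on the line in [5]. Local observations are treated in [16], and approximate recovery of random points in [3]. Order types of random points are known to survive rounding to a polynomial grid [6, 2], which does not by itself say how to find a realization. Proposition 7 below uses a similar counting argument. Proposition 1 uses the classical Möbius net and is akin to the projective rigidity theorem of [8]. Our linearization is that of bearing rigidity [19], but here the local frames are unknown and the constraints are one-sided.

Section 2 defines the model and proves a coarse form of rigidity. It then sharpens this, using the few pairs whose bearings lie very close to a sector boundary, and derives the algorithm. Section 3 applies the results to the choice of granularity for navigation.

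## 2 The oriented point algebra on random scenes

### 2.1 O-points, networks and ambiguity

We identify the plane with $\mathbb C$. Let $\mathbb D$ be the closed unit disc, $\mathbb D^\circ$ its interior, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $X=\mathbb D\times\mathbb T$. The uniform probability measures on $\mathbb D$ and $X$ are written $dz$ and $d\xi$.

An *o-point* $\xi=(p,\phi)$ consists of a position and an orientation. It sees a point $z\ne p$ at the *bearing*
$$\beta(\xi,z)=\arg(z-p)-\phi .$$
The multiples of $\pi/m$ divide the bearings into $2m$ rays and $2m$ open sectors. The $\mathcal{OPRA}_m$ base relation between two o-points at different positions names the ray or sector in which each sees the other [14].

A *scene* is a tuple $x\in X^n$ of o-points $x_i=(p_i,\phi_i)$. It is *generic* if its positions are distinct and all its bearings lie in open sectors. The network $\Theta_{m,r}(x)$ contains the base relation of each pair with $|p_i-p_j|\le r$ and leaves all other pairs unconstrained. Thus $\Theta_m(x):=\Theta_{m,2}(x)$ is the complete scenario.

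We write $y_i=(q_i,\psi_i)$ for a second tuple of o-points, which need not lie in the disc, and put
$$d(x,y)=\max_i\max\{|p_i-q_i|,\ |\phi_i-\psi_i|\},$$
where angles are compared in $\mathbb T$. A *similarity* $S(z)=a+bz$, $b\ne0$, maps $(p,\phi)$ to $(a+bp,\phi+\arg b)$ and preserves all relations. The *ambiguity* of a network is
$$\operatorname{amb}_{m,r}(x)=\sup_{y\text{ solves }\Theta_{m,r}(x)}\ \inf_S\ d(Sy,x).$$
It is at most $\pi$. We always assume $m\ge2$. This is necessary, because $\mathcal{OPRA}_1$ is invariant under all orientation-preserving affine bijections [14].

Fix $\Lambda\ge1$. A *random scene* consists of $n$ independent o-points with a common density on $X$ that takes values in $[1/\Lambda,\Lambda]$. It is almost surely generic. The granularity may depend on $n$ in any way.

Positive constants $c,C$ may change from line to line. They may depend on $\Lambda$ and on the fixed exponents $\eta,\gamma$ used below, but never on $n$, $m$, $r$ or the density. *With high probability* means with probability tending to 1, uniformly in these parameters. *With overwhelming probability* means with probability at least $1-\exp(-n^c)$ for all large $n$.

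Suppose that $\beta(x_i,p_j)$ lies strictly between $k\pi/m$ and $(k+1)\pi/m$. The pair $(i,j)$ then has two *side constraints* $e=(i,j,\kappa,\sigma)$, with $(\kappa,\sigma)=(k\pi/m,+)$ and $(\kappa,\sigma)=((k+1)\pi/m,-)$. Put
$$Z_e(y)=(q_j-q_i)\,\mathrm e^{-\mathrm i(\psi_i+\kappa)},\qquad g_e(y)=\sigma\operatorname{Im}Z_e(y).$$
A tuple $y$ solves the network of a generic scene iff $g_e(y)>0$ for all side constraints of the observed pairs. Since $m\ge2$, a solution also has $\operatorname{Re}Z_e(y)>0$.

A *displacement* $\delta$ is a tuple of vectors $\delta_i=(u_i,\omega_i)\in\mathbb C\times\mathbb R$, with norm $\|\delta\|=\max_i\max\{|u_i|,|\omega_i|\}$. For $x\in X^n$ and arbitrary $y$ we have $|Z_e(y)-Z_e(x)|\le4d(x,y)$. If all $|q_i|\le2$ and $\|\delta\|\le1$, Taylor's theorem gives
$$|g_e(y+\delta)-g_e(y)-g_e'(y)\delta|\le C\|\delta\|^2. \tag{1}$$

In a random scene, conditionally on either one of $x_i$ and $x_j$,
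$$\Pr\big[\,|p_i-p_j|\le R\text{ and }g_e(x)\le s\text{ for a side constraint $e$ of }(i,j)\,\big]\le CmsR. \tag{2}$$
Indeed, for given $\phi_i$ this event confines $p_j-p_i$ to $2m$ strips of length $R$ and width $2s$.

Finally, call a direction $\theta$ *inward* at $p\in\mathbb D$ if it makes an angle of at most $\pi/4$ with $-p$. For $p=0$ we use any fixed quarter circle. An inward direction satisfies $|p+\frac12\mathrm e^{\mathrm i\theta}|<\frac34$.

### 2.2 Coarse rigidity

The first ingredient is deterministic. A set of o-points is *$h$-dense* if every element of $X$ is within distance $h$ of one of them.

**Proposition 1.** *For every $\varepsilon>0$ there is an $h>0$ such that $\operatorname{amb}_{m,2}(x)\le\varepsilon$ for all $m\ge2$ and all generic $h$-dense scenes $x$.*

*Proof.* Otherwise there is a sequence of $h$-dense scenes $x$ with $h\to0$, granularities $m$ and solutions $y$ such that $d(Sy,x)>\varepsilon$ for all $S$. We suppress the sequence index and pass to subsequences freely.

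Write $\hat z=(z,1)\in\mathbb R^3$, and regard affine functions on the plane as linear forms on $\mathbb R^3$. For each $i$ and each multiple $\kappa$ of $\pi/m$, call
$$\ell(z)=\operatorname{Im}\big((z-p_i)\mathrm e^{-\mathrm i(\phi_i+\kappa)}\big)$$
a *scene line*. Let $\ell'$ be the function defined in the same way from $y_i$. Then $\ell(p_j)$ and $\ell'(q_j)$ have the same sign for all $j$. Scene lines are closed under negation, and the signed distance from any line meeting $\mathbb D$ is a limit of scene lines.

A sequence $z'\in\mathbb R^3$ *tracks* a fixed point $z\in\mathbb D^\circ$ if, for every $s>0$, eventually all scene lines with $\ell(z)\ge s$ satisfy $\ell'(z')>0$. Every $z$ can be tracked: choose $p_j\to z$ and take $\hat q_j$.

*Step 1: orientations of triples.* Let $z_0,\dots,z_3$ be tracked points, no three collinear, and let $\sum\lambda_a\hat z_a=0$ be their linear dependence. Every sign vector in $\{+,-\}^4$ other than $\pm\operatorname{sign}\lambda$ is taken on these points by the signed distance from a line meeting $\mathbb D$. For a constant sign vector, use a line near the boundary of the disc. Hence eventually each of these sign vectors is taken on $z_0',\dots,z_3'$ by some $\ell'$.

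Now let $\sum\lambda_a'z_a'=0$ with $\lambda'\ne0$. Unless $\operatorname{sign}\lambda'=\pm\operatorname{sign}\lambda$, one of the sign vectors above agrees with $\lambda'$ in all its nonzero entries. Applying the corresponding $\ell'$ would give $0>0$. So $\operatorname{sign}\lambda'=\pm\operatorname{sign}\lambda$.

In particular any three of the $z_a'$ are independent. By Cramer's rule, the signs of the four determinants are either all preserved or all reversed. Any two non-collinear triples can be linked by such quadruples, using auxiliary points in general position. Along a subsequence there is therefore one sign $\sigma_0$ such that every non-collinear tracked triple eventually satisfies
$$\operatorname{sign}\det(z_1',z_2',z_3')=\sigma_0\operatorname{sign}\det(\hat z_1,\hat z_2,\hat z_3). \tag{3}$$

*Step 2: intersections.* Let two distinct lines $z_1z_2$ and $z_3z_4$, spanned by tracked points, meet at $z\in\mathbb D^\circ$. Given a small $s>0$, choose four tracked points within $s/2$ of $z$, one in each open quadrant of these lines. By (3), the forms $\det(z_1',z_2',\cdot)$ and $\det(z_3',z_4',\cdot)$ eventually take all four sign combinations on the four tracking vectors. So the forms are independent, and a convex combination of the four vectors lies in their common kernel.

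This combination is eventually positive under every $\ell'$ with $\ell(z)\ge s$. Its direction within the one-dimensional kernel does not depend on $s$, as one sees by testing it on a fixed sequence of scene lines that stay away from $z$. Thus a suitably signed generator of the kernel tracks $z$.

*Step 3: a projective map.* Let $z_0,\dots,z_3$ be the centroid and the vertices of a triangle in $\mathbb D^\circ$, tracked by vectors of the form $\hat q_j$. By Step 1 there are invertible linear maps $T$ such that each $T\hat z_a$ is a positive multiple of $z_a'$. By (3), $\det T$ has sign $\sigma_0$.

Call $z$ *good* if $T\hat z$ tracks $z$. If two distinct lines spanned by good points meet at $z\in\mathbb D^\circ$, then $\pm T\hat z$ tracks $z$ by Step 2. By (3) the sign is eventually $+$, so $z$ is good.

Suppose that the vertices and the centroid of a triangle are good. Intersections then produce, in turn, the midpoints of its sides, the midpoints of the sides of its medial triangle, and the quarter points of its sides. Hence the vertices and centroids of the four half-size triangles are good. So good points are dense in the initial triangle. After one more round of intersections they are dense in $\mathbb D^\circ$.

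It follows that
$$\begin{gathered}\text{if scene lines $\ell$ converge to a form $\ell_\infty$ whose zero line meets $\mathbb D^\circ$,}\\ \text{then $\ell'T/\|\ell'T\|$ converges to a positive multiple of $\ell_\infty$.}\end{gathered} \tag{4}$$
Indeed, any subsequential limit is a nonzero form that is $\ge0$ at good points with $\ell_\infty>0$ and $\le0$ at good points with $\ell_\infty<0$.

*Step 4: a similarity.* On the space of linear forms put $Q_0(f)=|\nabla f|^2$. Define $Q$ by $Q(fT)=\lambda Q_0(f)$, with $\lambda>0$ chosen so that $\|Q\|=1$. We may assume that $Q\to Q_\infty\neq0$ and that $\pi\lfloor m/2\rfloor/m\to\alpha\in[\pi/3,\pi/2]$.

Fix $p\in\mathbb D^\circ$ and let $\ell_\theta(z)=\operatorname{Im}((z-p)\mathrm e^{-\mathrm i\theta})$. Two lines of one o-point enclose the same angle in $x$ and in $y$. By (4), therefore,
$$Q_\infty(\ell_\theta,\ell_{\theta+\alpha})=\cos\alpha\,\sqrt{Q_\infty(\ell_\theta)\,Q_\infty(\ell_{\theta+\alpha})}\quad\text{for all }\theta .$$
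On the forms vanishing at $p$, write $Q_\infty(f)=|P\nabla f|^2$ with a $2\times2$ matrix $P$. The identity excludes rank 1. In rank 2, apply it to two gradients symmetric about a principal axis of $P$. This shows that the two singular values are equal.

So $Q_\infty$ is a multiple of $Q_0$ on the pencil of lines through $p$. Two pencils share a line, so the factor does not depend on $p$. The forms covered in this way contain an open set. Hence $Q_\infty=\lambda_\infty Q_0$ with $\lambda_\infty>0$.

Let $T_1,T_2,T_3$ be the rows of $T$, and scale $T$ by a positive factor so that $\|T_3\|=1$. Since $Q(T_3)=0$ and $T_3(\hat z_0)>0$, the row $T_3$ tends to the constant function 1. Translate $y$, changing $T$ accordingly, so that $T_1$ and $T_2$ vanish at the origin. These two rows are $Q$-orthogonal and of equal $Q$-length. Dilate $y$ so that $Q(T_1)=\lambda_\infty$.

Along a subsequence, $T$ now tends to an orthogonal map of the plane. It is a rotation, because by (4) it preserves the counterclockwise angle $\alpha$ between the gradients of two lines of an o-point. After rotating $y$, we have $T\to\mathrm{Id}$.

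*Step 5: convergence.* Let $x_j\to(p,\phi)\in X$. Enclose $p$ in an arbitrarily small parallelogram whose four side lines meet $\mathbb D^\circ$. By (4), $q_j$ lies in a parallelogram converging to this one. So $q_j\to p$. At least one of the lines through $p$ in the directions $\phi$ and $\phi+\alpha$ meets $\mathbb D^\circ$, so (4) also gives $\psi_j\to\phi$. Since $X$ is compact, $d(y,x)\to0$, a contradiction. $\Box$

### 2.3 Tight pairs

Fix $0<\eta<1$. An o-point of a random scene can be generated by drawing it uniformly with probability $1/\Lambda$, and from another distribution otherwise. With overwhelming probability at least $2N$ o-points are drawn uniformly, where $N=\lfloor n/(4\Lambda)\rfloor$. Among them choose disjoint sets $I$ of $N$ *observers* and $J$ of $N$ *landmarks*. We condition on these index sets and on all remaining o-points. Put
$$D=N^\eta,\qquad \tau=D/N,\qquad t=\pi\tau/m .$$

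Let $\chi^+$ be $1/\tau$ times the indicator function of $(0,t)+\frac\pi m\mathbb Z$, and define $\chi^-$ in the same way from $(-t,0)$. Put $\chi=(\chi^++\chi^-)/2$. These functions have period $\pi/m$ and mean 1. We abbreviate $\chi(\xi,z)=\chi(\beta(\xi,z))$ and $\chi_{ij}=\chi(x_i,p_j)$, with $\chi_{ii}=0$, and likewise for $\chi^\pm$.

An ordered pair $(i,j)$ is *tight with sign $\sigma$* if $\chi^\sigma_{ij}>0$. An o-point belongs to only about $D$ tight pairs.

We use the regions
$$A_0=\{|z|\le\tfrac18\},\qquad A_1=\{\tfrac14\le|z|\le\tfrac12\},\qquad A_2=\{\tfrac34\le|z|\le1\}.$$
Fix smooth functions $\zeta_\nu:\mathbb C\to[0,1]$ that are positive exactly on the interior of $A_\nu$, and let $\zeta=\zeta_1+\zeta_2$. Define real column vectors
$$\mathbf v(p,z)=\mathrm i(z-p)\in\mathbb R^2,\qquad \mathbf w(p,z)=(\mathbf v(p,z),|z-p|^2)\in\mathbb R^3 .$$
For $\nu\in\{1,2\}$, define matrix functions on $A_0\times\mathbb T$ and on $\mathbb D$, respectively, by
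$$G_\nu(\xi)=\int\chi(\xi,z)\zeta_\nu(z)\,\mathbf w\mathbf w^{\top}dz,\qquad H(z)=\int\chi(\xi,z)\zeta_0(p)\,\mathbf v\mathbf v^{\top}d\xi .$$

Call $(z,z')$ *split* if one point lies in $A_1$ and the other in $A_2$. A *weight* is a function $F(\xi,z,z')$ of an o-point and a split pair that vanishes for $p\notin A_0$ and is bounded and Lipschitz, uniformly in $n$ and $m$. We extend it by zero to pairs that are not split, and put
$$K_F(z,z')=\int\chi(\xi,z)\chi(\xi,z')F(\xi,z,z')\,d\xi .$$

**Proposition 2.** *Uniformly in $n$ and $m$, the following hold.*

1. *$G_1,G_2,H$ are bounded and Lipschitz, and their eigenvalues are at least $c$.*
2. *$\int\chi(\xi,z)\zeta_2(z)|z-p|^2dz\ge c$ for every $\xi\in X$.*
3. *For every weight $F$, the kernel $K_F$ is bounded and is Lipschitz in $z\in A_1\cup A_2$.*

*Proof.* For $f$ vanishing outside $\mathbb D$, polar coordinates give
$$\int\chi(\xi,z)f(z)\,dz=\frac1\pi\int_{\mathbb T}\chi(\beta)\int_0^2f\big(p+\rho\,\mathrm e^{\mathrm i(\phi+\beta)}\big)\rho\,d\rho\,d\beta. \tag{5}$$
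If $f$ is Lipschitz in $z$ and in the parameter $\xi$, then this integral is Lipschitz in $\xi$. This applies to $G_\nu$.

On the ray from $p\in A_0$ in direction $\theta$ we have
$$\mathbf w\cdot(u,\omega)=\rho\operatorname{Im}(u\mathrm e^{-\mathrm i\theta})+\rho^2\omega .$$
The ray crosses $A_\nu$, and the functions $\rho$ and $\rho^2$ are linearly independent there. By compactness, the inner integral of $\zeta_\nu\,(\mathbf w\cdot(u,\omega))^2$ is at least $c(\operatorname{Im}(u\mathrm e^{-\mathrm i\theta})^2+\omega^2)$. Since $m\ge2$, the function $\chi$ has no Fourier component of frequency 2. The $\chi$-weighted mean of $\operatorname{Im}(u\mathrm e^{-\mathrm i\theta})^2$ is therefore $|u|^2/2$. This bounds the eigenvalues of $G_\nu$ from below.

In $H$, integration over $\phi$ removes $\chi$. What remains is a fixed smooth positive definite matrix function. This proves 1.

Every inward ray crosses $A_2$. The integral of $\chi$ over a quarter circle is at least $\lfloor m/2\rfloor\pi/m\ge\pi/3$. So 2 follows from (5) and compactness.

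For 3, let $(z,z')$ be split. On $\{|p|<1/5\}\times\mathbb T$ use the coordinates
$$\log\Big|\frac{z-p}{z'-p}\Big|,\qquad \beta=\beta(\xi,z),\qquad \beta'=\beta(\xi,z').$$
They determine the Möbius image $(z-p)/(z'-p)$ of $p$, hence $p$ and $\phi$. They form a diffeomorphism onto their image, which depends smoothly on $(z,z')$ in a compact set. In these coordinates the integrand of $K_F$ is $\chi(\beta)\chi(\beta')$ times a bounded function with bounded support that is uniformly Lipschitz in $z$. Since $\chi\ge0$ has mean 1, the claim follows. $\Box$

We need two weights. The first is $F_0=\zeta_0(p)\zeta(z')$. The second is the $2\times2$ matrix
$$F_1=\zeta_0(p)\zeta_\nu(z')\,H(z)^{-1}\mathbf v(p,z)\,\mathbf w(p,z)^{\top}G_\nu(\xi)^{-1}\,\mathbf w(p,z')\,\mathbf v(p,z')^{\top}\qquad(z'\in A_\nu),$$
which we treat entry by entry. Let $J^*$ be the set of landmarks located in $A_1\cup A_2$. Define matrices indexed by $J^*$ by
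$$(M_F)_{jk}=\frac1{N^2}\sum_{i\in I}\chi_{ij}\chi_{ik}F(x_i,p_j,p_k),\qquad (\bar M_F)_{jk}=\frac1NK_F(p_j,p_k).$$

**Proposition 3.** *With overwhelming probability the scene is* typical, *which means that the following hold for every index $l\le n$ and both signs $\sigma$.*

*(T1) For every 1-Lipschitz $f:\mathbb C\to[-1,1]$ that vanishes outside $\mathbb D$,*
$$\frac1N\sum_{j\in J}\chi^\sigma_{lj}f(p_j)=\int\chi(x_l,z)f(z)\,dz+O(D^{-1/20}).$$

*(T2) For every 1-Lipschitz $f:X\to[-1,1]$,*
$$\frac1N\sum_{i\in I}\chi^\sigma_{il}f(x_i)=\int\chi(\xi,p_l)f(\xi)\,d\xi+O(D^{-1/20}),$$
*and the same holds with $\chi^\sigma$ and $\chi$ replaced by 1.*

*(T3) For $F=F_0$ and for each entry $F$ of $F_1$, the spectral norm of $M_F-\bar M_F$ is at most $2D^{-1/3}$.*

*Proof.* Partition $\mathbb D$ and $X$ into $O(D^{3/20})$ cells of diameter at most $D^{-1/20}$. Given $x_l$, the number of its tight partners of a given sign in a cell is binomial with mean $O(D)$. It deviates from its mean by more than $D^{2/3}$ with probability at most $2\exp(-cD^{1/3})$.

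Take a union bound and approximate $f$ by a constant on each cell. This gives (T1) and (T2) with $\chi^\sigma$ in the integrals. The functions $\chi^+$ and $\chi^-$ differ by a shift of $t$, so replacing $\chi^\sigma$ by $\chi$ costs $O(t)$. The version without $\chi$ follows by the same cell count.

For (T3) we use the matrix Bernstein inequality [17, Theorem 1.6]. Let $Y_i$ be independent, centered $k\times k$ random matrices with $\|Y_i\|\le R$. If $\sum\mathbb EY_iY_i^{\top}$ and $\sum\mathbb EY_i^{\top}Y_i$ have norm at most $V$, then
$$\Pr\Big[\big\|\textstyle\sum Y_i\big\|\ge\lambda\Big]\le2k\exp\Big(\frac{-\lambda^2/2}{V+R\lambda/3}\Big).$$

Call $\xi$ *heavy* if $\chi(\xi,p_j)>0$ for more than $20D$ landmarks. The expected number of such landmarks is at most $8D$, so a fixed $\xi$ is heavy with probability at most $\mathrm e^{-cD}$. By Markov's inequality, with overwhelming probability the heavy o-points have measure at most $\mathrm e^{-cD/2}$. Condition on such a set of landmarks.

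Now $M_F$ is a sum of $N$ independent matrices, one for each observer, and its mean is $\bar M_F$. Replace the terms of heavy observers by zero. With overwhelming probability this does not change the sum, and it changes the mean by at most $N^C\mathrm e^{-cD/2}$.

Each remaining term $B_i$ has entries $O(D^{-2})$ in a block with at most $20D$ rows and columns. So $\|B_i\|=O(1/D)$. Row $j$ of $B_iB_i^{\top}$, or of $B_i^{\top}B_i$, has absolute sum $O(D^{-2})$. It vanishes unless $(i,j)$ is tight, which has probability $2\tau$. The norm of a symmetric matrix is at most its largest absolute row sum. After centering we may therefore take $R,V=O(1/D)$. The choice $\lambda=D^{-1/3}$ proves (T3). $\Box$

### 2.4 Fine rigidity

Write $\mathbf v_{ij}=\mathbf v(p_i,p_j)$ and $\mathbf w_{ij}=\mathbf w(p_i,p_j)$. The linear form
$$L_{ij}(\delta)=\mathbf v_{ij}\cdot u_j-\mathbf w_{ij}\cdot\delta_i=|p_j-p_i|^2\Big(\operatorname{Im}\frac{u_j-u_i}{p_j-p_i}-\omega_i\Big)$$
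is $|p_j-p_i|^2$ times the derivative of the bearing. It vanishes on the *trivial* displacements $\delta_i=(a+bp_i,\operatorname{Im}b)$, which are the infinitesimal similarities.

The next proposition is the main step. It says that the one-sided constraints of the tight pairs control every coordinate, with only a constant loss.

**Proposition 4.** *There is a constant $C$ such that, for all large $n$ and all $m\ge2$, every typical scene has the following property. If $s\ge0$ and*
$$\sigma L_{ij}(\delta)\ge-s\quad\text{for every tight pair $(i,j)$ with sign $\sigma$}, \tag{6}$$
*then $\|\delta-\delta^\circ\|\le Cs$ for some trivial displacement $\delta^\circ$.*

*Proof.* Suppose not. Subtract nearest trivial displacements and rescale. We obtain a sequence of typical scenes with $n\to\infty$, and displacements satisfying (6) with $s\to0$, such that $\|\delta\|$ and the distance of $\delta$ from the trivial displacements both equal 1. We may assume that $m$ is constant or tends to infinity.

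*Step 1: the inequalities are equations on average.* For a tight pair, (6) gives $|L_{ij}|\le\sigma L_{ij}+2s$. Hence, summing over $i\in I$ and $j\in J$,
$$\frac1{N^2}\sum\zeta_0(p_i)\zeta(p_j)\chi_{ij}|L_{ij}|\le\frac1{2N^2}\sum\zeta_0(p_i)\zeta(p_j)(\chi^+_{ij}-\chi^-_{ij})L_{ij}+O(s).$$
The sum on the right is linear in $\delta$. Including the prefactor, the coefficient of each $u_j$ is $o(1/N)$ by (T2), and that of each $\delta_i$ is $o(1/N)$ by (T1). Therefore
$$\frac1{N^2}\sum\zeta_0(p_i)\zeta(p_j)\chi_{ij}|L_{ij}(\delta)|\to0. \tag{7}$$

*Step 2: the displacement is close to a Lipschitz field.* For families indexed by observers, write $f_i\approx f_i'$ if $\frac1N\sum\zeta_0(p_i)|f_i-f_i'|\to0$. For landmarks use the same notation, with $\zeta$ in place of $\zeta_0$. By (T1) and (T2), the averaging operations in the next two formulas respect $\approx$.

Multiply $L_{ik}$ by $\chi_{ik}\zeta_\nu(p_k)\mathbf w_{ik}/N$ and sum over $k\in J$. By (7), (T1) and Proposition 2,
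$$\delta_i\approx G_\nu(x_i)^{-1}\,\frac1N\sum_{k\in J}\chi_{ik}\zeta_\nu(p_k)\,\mathbf w_{ik}\mathbf v_{ik}^{\top}u_k\qquad(\nu=1,2). \tag{8}$$
In the same way, using (T2),
$$u_j\approx H(p_j)^{-1}\,\frac1N\sum_{i\in I}\chi_{ij}\zeta_0(p_i)\,\mathbf v_{ij}\mathbf w_{ij}^{\top}\delta_i. \tag{9}$$

Substitute (8) into (9), choosing for $A_\nu$ the annulus that does not contain $p_j$. This gives $u\approx M_{F_1}u$, and so $u\approx\bar M_{F_1}u$ by (T3). By Proposition 2, the functions
$$z\mapsto\frac1N\sum_{k\in J^*}K_{F_1}(z,p_k)u_k$$
are uniformly bounded and uniformly Lipschitz on $A_1\cup A_2$. A subsequence converges uniformly to a Lipschitz function $U$, and $u_j\approx U(p_j)$.

Insert this into (8) for $\nu=1$, and apply (T1) and (5). The right side becomes a uniformly bounded and uniformly Lipschitz function of $x_i$. Along a further subsequence, $\delta_i\approx V(x_i)$ for a fixed Lipschitz function $V$ on $A_0\times\mathbb T$. Now (7), (T1) and (T2) give
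$$\iint\zeta_0(p)\zeta(z)\chi(\xi,z)\,\big|\mathbf v\cdot U(z)-\mathbf w\cdot V(\xi)\big|\,dz\,d\xi\to0 .$$

The measures $\chi(\beta)\,d\beta/2\pi$ converge weakly to the uniform measure on a subgroup $\Gamma$ of $\mathbb T$. It consists of the multiples of $\pi/m$ if $m$ is constant, and it is $\mathbb T$ otherwise. Let $A$ be the interior of $A_1\cup A_2$. By (5) and continuity,
$$\mathbf v(p,z)\cdot U(z)=\mathbf w(p,z)\cdot V(\xi)\quad\text{whenever }p\in A_0^\circ,\ z\in A,\ \beta(\xi,z)\in\Gamma. \tag{10}$$

*Step 3: the field is trivial.* The group $\Gamma$ contains $\pi$ and some $\alpha\in(0,\pi)$. Consider a line through $p\in A_0^\circ$ whose bearing from $\xi=(p,\phi)$ lies in $\Gamma$. By (10), for all distinct $z,z'\in A$ on this line, the number
$$\operatorname{Im}\frac{U(z)-U(z')}{z-z'}$$
equals the last coordinate of $V(\xi)$. Call it the *rate* of the line.

Every line meeting $A_0^\circ$ has a rate, and two lines that cross in $A_0^\circ$ at angle $\alpha$ have the same rate. Nearby parallel lines have a common transversal of this kind. So the rate is a function $\Omega(\theta)$ of the direction alone, and $\Omega(\theta+\alpha)=\Omega(\theta)$.

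By Rademacher's theorem, $U$ is differentiable at almost every $z\in A$. At such a point,
$$\Omega(\theta)=\operatorname{Im}\big(\partial U(z)+\bar\partial U(z)\,\mathrm e^{-2\mathrm i\theta}\big)\qquad\text{for }|\theta-\arg z|<\tfrac18,$$
since the lines through $z$ in these directions meet $A_0^\circ$. The functions $1,\cos2\theta,\sin2\theta$ are independent on every interval. Comparing overlapping intervals shows that $\operatorname{Im}\partial U$ and $\bar\partial U$ are almost everywhere constant on $A$, and that the formula holds for all $\theta$. The period $\alpha$ then forces $\bar\partial U=0$.

By Weyl's lemma $U$ is holomorphic, and $\operatorname{Im}U'$ is constant. So $U(z)=a_\nu+b_\nu z$ on $A_\nu$. Subtract $a_2+b_2z$ from $U$. The difference vanishes on $A_2$, and all its rates are zero. Its value at an interior point $z$ of $A_1$ is therefore parallel to every line through $z$ that meets $A_0^\circ$, and so it is zero. Hence $U(z)=a_2+b_2z$ on both annuli.

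Subtract the corresponding trivial displacement from $\delta$. The new $\delta$ is bounded, satisfies (6), and has
$$\|\delta\|\ge1,\qquad\frac1N\sum_{j\in J}\zeta(p_j)|u_j|\to0. \tag{11}$$

*Step 4: pointwise inequalities.* Let $p_i\in A_0$. For a tight pair $(i,j)$ with sign $+$, (6) bounds the positive part of $\mathbf w_{ij}\cdot\delta_i$ by $2|u_j|+s$. For sign $-$, it bounds the negative part. Multiply by $\chi^\sigma_{ij}\zeta_\nu(p_j)/N$ and sum over $j\in J$ and both signs. By (T1) and Proposition 2, the left side is
$$\int\chi(x_i,z)\zeta_\nu(z)\,|\mathbf w\cdot\delta_i|\,dz+o(|\delta_i|)\ge c|\delta_i| .$$
Thus
$$|\delta_i|\le\frac CN\sum_{j\in J}\chi_{ij}\zeta_\nu(p_j)|u_j|+Cs\qquad(p_i\in A_0,\ \nu=1,2). \tag{12}$$

For an arbitrary index $l$, apply the same argument to $\mathbf v_{il}\cdot u_l$, using (T2) and $H$. Then apply it to $|p_j-p_l|^2\omega_l$, using (T1) and Proposition 2(2). This gives
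$$|u_l|\le\frac CN\sum_{i\in I}\chi_{il}\zeta_0(p_i)|\delta_i|+Cs,\qquad |\omega_l|\le C\Big(|u_l|+\max_{j\in J^*}|u_j|+s\Big). \tag{13}$$

*Step 5: from the average to the maximum.* Let $f=(|u_j|)_{j\in J^*}$, $W=M_{F_0}$, $\bar W=\bar M_{F_0}$ and $E=W-\bar W$. In this step $o(1)$ refers to the maximum norm.

Combining (12) and (13) gives $f\le CWf+o(1)$ entrywise. The matrix $W$ is nonnegative, and its row sums are bounded by (T1) and (T2). So for every fixed $k$,
$$f\le C^kW^kf+o(1).$$

By Proposition 2(3), $0\le\bar W_{jj'}\le C\zeta(p_{j'})/N$. Hence $\bar Wf=o(1)$ by (11). For $k\ge1$, (T3) gives
$$\|\bar WE^kf\|_\infty\le CN^{-1/2}\|E^kf\|_2\le C\|E\|^k\to0 .$$
By induction, $W^kf=E^kf+o(1)$ for every fixed $k$. For $k>3/(2\eta)$ we also have $\|E^kf\|_\infty\le C\sqrt N\,\|E\|^k\to0$.

Therefore $f=o(1)$. Now (12) and (13) give $\|\delta\|\to0$, contradicting (11). $\Box$

We next return to the nonlinear constraints.

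**Proposition 5.** *There are constants $c_0,C_0$ with the following property for large $n$. Let $x$ be generic and typical, and let $d(y,x)\le c_0$. Suppose that $q_k=p_k$ and $q_l=p_l$ for two indices with $|p_k-p_l|\ge1/2$. If $s\ge0$ and $g_e(y)\ge-s$ for all side constraints of $\Theta_m(x)$, then*
$$d(y,x)\le C_0(s+t).$$

*Proof.* Write $y=x+\delta$ with $\|\delta\|=d(y,x)$. A tight pair with sign $\sigma$ has a side constraint $e$ of that sign with $|\arg Z_e(x)|<t$. So $g_e(x)\le2t$, and differentiation gives
$$|p_j-p_i|\,g_e'(x)\delta=\sigma L_{ij}(\delta)+O(t\|\delta\|).$$
By (1), $\sigma L_{ij}(\delta)\ge-C(s+t+\|\delta\|^2)$. By Proposition 4, $\delta$ is within $C(s+t+\|\delta\|^2)$ of a trivial displacement. Since $u_k=u_l=0$, the norm of that trivial displacement obeys a bound of the same form. Hence $\|\delta\|\le C(s+t+\|\delta\|^2)$. For small $c_0$ the last term can be absorbed on the left. $\Box$

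**Theorem 6.** *Let $\eta>0$ and $m\ge2$. With overwhelming probability, a random scene satisfies*
$$\operatorname{amb}_{m,2}(x)\le\frac{n^\eta}{mn}.$$

*Proof.* We may assume $\eta<1$, and we use Section 2.3 with $\eta/2$ in place of $\eta$. For any fixed $h$, the scene is typical and $h$-dense with overwhelming probability.

Let $y$ be a solution. By Proposition 1, a similarity moves it within an arbitrarily small fixed $\varepsilon$ of $x$. A second similarity makes it agree with $x$ in two positions at distance at least 1, and leaves it within $C\varepsilon\le c_0$ of $x$. Proposition 5 with $s=0$ bounds its distance from $x$ by $C_0t\le Cn^{\eta/2}/(mn)$. $\Box$

### 2.5 An exact algorithm

Theorem 6 confines all solutions to a region in which the constraints are almost linear. To satisfy them exactly, we need a solution whose slack exceeds the linearization error. Put
$$\mu=n^{-1.9}/m,\qquad\Delta_*=n^{-0.98}/m,$$
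so that $\Delta_*^2=o(\mu)$.

**Proposition 7.** *With high probability there is a scene $\tilde x$ with the same positions as $x$ such that $d(\tilde x,x)\le n^{-1.7}/m$ and $g_e(\tilde x)\ge\mu$ for all side constraints of $\Theta_m(x)$.*

*Proof.* Let $\vartheta=n^{-1.7}/m$, and let $s_{ij}$ be the smaller of the two values $g_e(x)$ for the pair $(i,j)$. By (2), except with probability $O(n^{-0.05})$, both of the following hold.

- No pair has $s_{ij}\le\mu$ and $|p_i-p_j|\le n^{-0.15}$.
- No $i$ has two different partners $j$ with $s_{ij}\le3\vartheta$.

Whenever $s_{ij}\le\mu$, turn $\phi_i$ by $\vartheta$ so that the bearing of $p_j$ moves away from the nearest sector boundary. Its new angle to that boundary lies between $\vartheta$ and $\pi/(2m)$. So both side constraints of $(i,j)$ now have value at least $n^{-0.15}\sin\vartheta\ge\mu$.

Every other side constraint involving $\phi_i$ had value above $3\vartheta$ and changes by at most $2\vartheta$. Each side constraint involves only one orientation, so the changes do not interfere. $\Box$

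The algorithm uses small rational constants $\Delta_0$ and $h$, chosen in this order in the proof below. It also uses a fixed finite $h$-dense set $Y\subset X$ with rational coordinates that contains $(-\frac12,0)$ and $(\frac12,0)$. Step 3 is a Newton iteration for inequalities in the spirit of [15].

---

**Algorithm 1.** Realizing a complete $\mathcal{OPRA}_m$ scenario

If some relation is not given by two open sectors, report failure. Otherwise do the following for every injective assignment of variables to the elements of $Y$. Call the assigned variables *anchors*.

1. Place each anchor at its element of $Y$. The anchors at $(\pm\frac12,0)$ are *pinned*.
2. Place every other variable at any element of $Y$ for which all side constraints between it and the anchors satisfy $g_e\ge-5h$ and $\operatorname{Re}Z_e\ge-5h$. If there is none, go to the next assignment. Call the result $y$.
3. For $\Delta=\Delta_0,\Delta_0/2,\Delta_0/4,\dots$, as long as $\Delta\ge\Delta_*$, solve the linear program
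$$\text{maximize }\ \min_e\big(g_e(y)+g_e'(y)\delta\big)$$
over all $\delta$ whose real coordinates lie in $[-\Delta,\Delta]$ and which leave the pinned positions fixed. Replace $y$ by $y+\delta$.
4. If all computed values $g_e(y)$ exceed $\Delta_*^2$, output $y$ and stop.

If no assignment succeeds, report failure. All coefficients are computed, and all updates are rounded, with absolute error at most $\Delta_*^2$. The pinned positions are kept exact.

---

**Theorem 8.** *For each $\Lambda$, the constants can be chosen so that Algorithm 1 has the following properties for all $m\ge2$. It runs in time polynomial in $n$ and $\log m$. Every output is an exact solution of the input. On the scenario $\Theta_m(x)$ of a random scene, it outputs a solution with high probability.*

*Proof.* Step 4 guarantees that every output is a solution. There are at most $n^{|Y|}$ assignments. Each leads to $O(\log(nm))$ linear programs with $O(n^2)$ constraints and coefficients of $O(\log(nm))$ bits. This proves the time bound.

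Now suppose that $x$ is typical for $\eta=0.01$, satisfies Proposition 7, and has distinct o-points within $h$ of the elements of $Y$. All this holds with high probability. Consider the assignment that uses these o-points as anchors. Their true values are $2h$-dense.

*The initial placement.* For a variable $l$, an element of $Y$ within $h$ of $x_l$ passes the test in step 2. Conversely, let $(q,\psi)$ pass the test. Against the true anchors it then satisfies the same inequalities with $-10h$ in place of $-5h$.

Let $\theta$ be inward at $p_l$. There are anchors within $2h$ of $(p_l+\frac12\mathrm e^{\mathrm i\theta},\,\theta+\pi\pm10h)$. They see $p_l$ at bearings of size $O(h)$ and of opposite signs. For each of them take the side constraint whose $\kappa$ lies between 0 and that bearing. Together these give
$$\operatorname{Im}\big((q-p_l)\mathrm e^{-\mathrm i\theta}\big)=O(h).$$
Two perpendicular inward directions yield $q=p_l+O(h)$.

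Some ray direction $\phi_l+\kappa$ of $x_l$ is inward. There are anchors on both sides of this ray within $O(h)$ of $p_l+\frac12\mathrm e^{\mathrm i(\phi_l+\kappa)}$. They give side constraints of both signs with $Z_e=\frac12\mathrm e^{\mathrm i(\phi_l-\psi)}+O(h)$. Hence $\sin(\phi_l-\psi)=O(h)$ and $\cos(\phi_l-\psi)\ge-O(h)$, so that $\psi=\phi_l+O(h)$. Thus $d(y,x)=O(h)$ after step 2.

*The iteration.* Let $S$ be the similarity that moves the true positions of the pinned anchors to $\pm\frac12$. It is within $O(h)$ of the identity. Put $x^*=S\tilde x$, so that $g_e(x^*)\ge\mu/2$ for all $e$.

We claim that $d(y,x^*)\le\Delta$ at the start of each round. This holds initially if $h$ is small compared with $\Delta_0$. If it holds in some round, then $\delta=x^*-y$ is feasible. Applying (1) twice shows that the updated tuple $y'$ satisfies
$$g_e(y')\ge\mu/2-C\Delta^2\quad\text{for all }e. \tag{14}$$
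The last term also absorbs the rounding errors.

Moreover $d(y',x^*)\le3\Delta$. If $\Delta_0$ is small, Proposition 5 applies to $S^{-1}y'$ and gives
$$d(y',x^*)\le C\big(\Delta^2+n^{-0.99}/m\big)\le\Delta/2$$
for large $n$. This proves the claim.

In the last round $\Delta<2\Delta_*$. So (14) gives $g_e(y')\ge\mu/4>2\Delta_*^2$, and step 4 accepts. $\Box$

The constants come from compactness arguments, and we have not made them explicit. In particular, the degree of the polynomial is a constant that we have not estimated.

## 3 Applications to the choice of granularity

A first consequence is that granularity can be increased by deduction, after the observations have been made.

**Corollary 9.** *Let $\eta>0$ and $m,M\ge2$. For a random scene, with high probability $\Theta_m(x)$ entails the $\mathcal{OPRA}_M$ base relation of all but a fraction $n^\eta M/(mn)$ of the pairs.*

*Proof.* Apply Theorem 6 with $\eta/2$. The relation of a pair is then the same in all solutions, unless one of its side constraints at granularity $M$ has value at most $5n^{\eta/2}/(mn)$. By (2), this has probability at most $CMn^{\eta/2}/(mn)$. Markov's inequality completes the proof. $\Box$

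For example, the $\mathcal{OPRA}_2$ scenario entails almost all relations at granularity $n^{0.99}$.

In the navigation tasks of [14, 12], an agent observes only nearby objects and tries to deduce the directions of distant ones. The networks $\Theta_{m,r}(x)$ model this task. They differ from the street networks of those papers in that the number of visible neighbors grows with $n$. The upper bound below glues local reconstructions, as is done for distance comparisons in [16]. The lower bound bends the scene by a conformal map.

**Theorem 10.** *Let $\eta,\gamma>0$, $m\ge2$ and $n^{-1/2+\gamma}\le r\le2$. With high probability, a random scene satisfies*
$$c\,\min\Big\{1,\frac{n^{-\eta}}{mnr^3}\Big\}\ \le\ \operatorname{amb}_{m,r}(x)\ \le\ \frac{n^{\eta}}{mnr^3}.$$
*Moreover, some solution changes the bearing between two o-points at distance at least $1/2$ by at least the lower bound.*

*Proof. Upper bound.* Let $R=r/2$. A *patch* is a disc of radius $R$ inside $\mathbb D$ whose center lies on the grid $n^{-3}\mathbb Z^2$. There are polynomially many patches. They cover the disc of radius $1-n^{-2}$, and so with high probability they cover all positions.

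All pairs within a patch are observed. With overwhelming probability each patch contains at least $cnr^2\ge cn^{2\gamma}$ o-points. Given which o-points lie in a patch, they form after rescaling a random scene with parameter $\Lambda^2$. Hence Theorem 6 holds in all patches simultaneously.

For every solution $y$ and every patch, there is therefore a similarity that aligns $y$ with $x$ on the patch, with position errors at most $R\varepsilon$ and orientation errors at most $\varepsilon$. Here
$$\varepsilon=Cn^{\eta/2}/(mnr^2).$$
We may assume that $\varepsilon/r$ is smaller than a suitable constant. Otherwise the claim follows from $\operatorname{amb}_{m,r}(x)\le\pi$.

Each patch is joined to the central patch by a chain of $O(1/r)$ patches whose consecutive centers are at most $R/2$ apart. With overwhelming probability, any two such consecutive patches share two o-points at distance at least $R/2$.

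Let $S_0,S_1,\dots,S_k$ be the similarities along a chain, with $S_0$ that of the central patch. The shared points show that each $S_aS_{a+1}^{-1}$ has coefficients within $C\varepsilon$ of the identity. Their product $S_0S_k^{-1}$ therefore has coefficients within $C\varepsilon/r$ of the identity. Hence $d(S_0y,x)\le C\varepsilon/r$, which proves the upper bound.

*Lower bound.* Put $s=n^{-\eta}/(mnr)$. Join two o-points if they are within distance $r$ and one of their four side constraints has value at most $s$. By (2), given either o-point, they are joined with probability at most $Cn^{-1-\eta}$.

Fix an integer $k>1+1/\eta$. The expected number of trees with $k$ vertices in this graph is $O(n^{1-(k-1)\eta})=o(1)$. So with high probability every component has fewer than $k$ vertices. Also with high probability, only $o(n)$ vertices are not isolated.

Let
$$f(z)=z+\varepsilon z^2,\qquad\varepsilon=c_1\min\{1,s/r^2\},$$
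where $c_1\le1/(8k^2)$ is a small constant. In each component choose the position $z_0$ of one member. Move the whole component by the similarity
$$S_{z_0}(z)=f(z_0)+f'(z_0)(z-z_0)=f(z)-\varepsilon(z-z_0)^2 .$$
Call the result $y$. Relations within a component are preserved.

Let $e$ be a side constraint of an observed pair $(i,j)$ in different components, with chosen positions $z_0$ and $z_1$. Then $g_e(x)>s$. If both o-points were moved by $S_{z_0}$, the new value would exceed $|f'(z_0)|s\ge s/2$. The actual position $q_j$ differs from $S_{z_0}(p_j)$ by
$$\varepsilon\,\big|(p_j-z_0)^2-(p_j-z_1)^2\big|\le2\varepsilon k^2r^2\le s/4 .$$
So $g_e(y)>0$, and $y$ is a solution.

With high probability there are isolated vertices $i$ and $j$ whose positions are within $1/20$ of $-\mathrm i/2$ and $\mathrm i/2$, respectively. The bearing of $j$ from $i$ changes by
$$\arg\frac{1+\varepsilon(p_i+p_j)}{1+2\varepsilon p_i}=\varepsilon\operatorname{Im}(p_j-p_i)+O(\varepsilon^2)\ge\varepsilon/2 .$$
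Bearings are invariant under similarities, and $|p_i-p_j|\ge1/2$. Hence $d(Sy,x)\ge c\varepsilon$ for every $S$. $\Box$

An o-point sees about $k=nr^2$ neighbors, and crossing the scene takes about $L=1/r$ steps. Up to factors $n^{o(1)}$, the ambiguity is $\min\{1,L/(mk)\}$. The threshold for survey knowledge is therefore
$$m\approx L/k .$$
If $m$ exceeds this value by a fixed power of $n$, the local observations determine all bearings over distances at least $1/2$ with vanishing error. If $m$ is smaller by a fixed power of $n$, some such bearing remains uncertain by a constant angle. The second statement concerns the set of solutions, so it limits every sound method of deduction, including algebraic closure. For a fixed granularity such as $m=2$ or $m=4$, the critical observation radius is $n^{-1/3+o(1)}$.

## 4 Summary and Conclusion

We have studied $\mathcal{OPRA}_m$, $m\ge2$, on random scenes in a disc with a density bounded above and below. With high probability the complete scenario determines the scene up to a similarity and an error of $n^{o(1)}/(mn)$. Up to the factor $n^{o(1)}$, the number of objects and the granularity thus contribute to accuracy only through their product. An exact solution of such a scenario can be found in polynomial time with high probability, although consistency is NP-hard in the worst case. For local observations with polynomially many neighbors, we have determined the granularity needed for survey knowledge up to a factor $n^{o(1)}$.

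It remains open whether these factors can be replaced by powers of $\log n$. It is also open whether exact polynomial-time realization extends to the networks $\Theta_{m,r}(x)$ for small $r$.
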